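# Positivity of the Slepian Semi-Wavelet Density Estimator and the Binary Digits of Its Concentration Parameter

Claude

*Autonomous unpublished manuscript*

*The kernel of the Slepian semi-wavelet density estimator at scale $m$ is the normalized autocorrelation of the first prolate spheroidal wave function with bandwidth $2^m\pi$ and concentration interval $[-\tau,\tau]$. We ask when the estimate is non-negative on this interval for every sample from it. The kernel is shown to decrease strictly on $[0,2\tau]$ for all $m$ and $\tau$, so that its value at $2\tau$ decides the question. If $2^{m+1}\tau$ is an integer, non-negativity holds exactly when that integer is odd. For fixed $\tau$, it holds at all sufficiently fine scales exactly when the binary expansion of $\tau$ ends in $001001001\ldots$, and fails at all sufficiently fine scales exactly when $\tau$ is a dyadic rational. We also locate the first zero of the kernel at fine scales, and find the asymptotic size of its most negative value and of its Gibbs overshoot.*

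**Keywords** Gibbs phenomenon; Kernel density estimation; Positive kernels; Prolate spheroidal wave functions; Slepian semi-wavelets.

**Mathematics Subject Classification** Primary 33E10, 62G07; Secondary 42C40, 41A60.

## 1. Introduction and Notation

Wavelet estimators of a probability density usually take negative values and overshoot at jumps. To reduce both defects, Walter and Shen (2005) proposed an estimator built from the *Slepian function* $\varphi_{0,\sigma,\tau}$, the $\sigma$-bandlimited function that has the largest fraction $\lambda$ of its energy in $[-\tau,\tau]$. The interval is chosen to fit the data and is kept fixed as the bandwidth is doubled. With $\phi_m=\varphi_{0,2^m\pi,\tau}$, the estimate from a sample $X_1,\dots,X_N$ is

$$
f_m(x)=\frac1N\sum_{i=1}^N K_m(x-X_i),\qquad
K_m(x-t)=\sum_{n\in\mathbb Z}\frac{\phi_m(x-n2^{-m})\phi_m(t-n2^{-m})}{2^m|\hat\phi_m(0)|^2}. \tag{1}
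$$

By Parseval's formula the series depends only on $x-t$, and $\hat K_m=|\hat\phi_m|^2/|\hat\phi_m(0)|^2$.

The function $\phi_m$ is positive on the concentration interval, and it is natural to ask whether the estimate inherits this property.

**Definition 1.** The scale $m$ is *positive* for $\tau$ if $f_m\ge0$ on $[-\tau,\tau]$ for every sample contained in $[-\tau,\tau]$. Equivalently, $K_m\ge0$ on $[-2\tau,2\tau]$. The smallest positive zero of $K_m$ is denoted by $R_m$.

Walter and Shen (2005, Lemma 1) proved that $R_m>2^{-m-1}$, and observed numerically that the true range of positivity is larger. We know of no later improvement. The underlying wavelets are due to Walter and Shen (2004), and frames of shifted Slepian functions were studied by Hogan and Lakey (2015). Asymptotic results are available for the Slepian function and its eigenvalue (Fuchs, 1964; Slepian, 1965; Dunster, 2017), and for the Fourier transform of a closely related window (Barnett, 2021). Our question concerns the transform of the *square* of the Slepian window, at a point where it is exponentially small.

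In Sec. 2 we prove, for all $m$ and $\tau$, that $K_m$ decreases strictly on $[0,2\tau]$ and that $R_m>2\tau-2^{1-m}$. We also find the sign of $K_m(2\tau)$ whenever $2^{m+1}\tau$ is an integer. In Sec. 3 we obtain a uniform approximation of the kernel on $[2\tau,\infty)$. It contains the formula

$$
K_m(2\tau)=\frac{1-\lambda}{2\pi\tau}\Big\{\sin\Big(2\pi\alpha_m-\frac\pi4\Big)+o(1)\Big\},\qquad m\to\infty, \tag{2}
$$

where $\alpha_m$ is the fractional part of $2^m\tau$. Thus positivity depends on the binary digits of $\tau$. The main conclusion, Proposition 5, is that all sufficiently fine scales are positive if and only if $\alpha_j=1/7$ for some $j\ge0$.

### 1.1. *Some Properties of the First Slepian Function*

We use the notation

$$
c=2^m\pi\tau,\qquad \psi(t)=\phi_m(\tau t)/\phi_m(\tau).
$$

The following facts are classical (Slepian and Pollak, 1961). The function $\psi$ depends only on $c$. It is even, entire, real and square integrable on $\mathbb R$, and positive on $[-1,1]$. Our normalization is $\psi(1)=1$. For complex $z$,

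$$
\int_{-1}^1\psi(s)e^{iczs}ds=\mu\psi(z),\qquad
\int_{-1}^1\psi(s)\frac{\sin c(z-s)}{\pi(z-s)}ds=\lambda\psi(z), \tag{3}
$$

where $\mu>0$ and $c\mu^2=2\pi\lambda$. For a constant $\chi>0$, $\psi$ solves

$$
\big((1-z^2)w'\big)'+(\chi-c^2z^2)w=0. \tag{4}
$$

Up to a constant factor, $\psi$ is the only $c$-bandlimited function with the maximal concentration $\lambda$ on $[-1,1]$. Comparison with $\sin(ct)/t$ gives $\lambda\ge1-2/(\pi c)$, and so

$$
\lambda>\tfrac12\quad\text{for } c\ge\pi/2. \tag{5}
$$

As $c\to\infty$ we have $\chi=c+O(1)$ (Slepian, 1965) and $1-\lambda\sim4\sqrt{\pi c}\,e^{-2c}$ (Fuchs, 1964).

All zeros of $\psi$ are real, by a reflection argument familiar in filter design. If $a$ were a non-real zero, then $\psi(z)(z-\bar a)/(z-a)$ would be $c$-bandlimited with the same modulus on $\mathbb R$, contrary to uniqueness. Hadamard's theorem now gives

$$
\psi(z)=\psi(0)\prod_j\big(1-z^2/x_j^2\big),\qquad x_j>1. \tag{6}
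$$

In particular, $\psi$ decreases on $[0,1]$, and $\psi(iy)$ has non-negative Taylor coefficients in $y$.

By (3), $\hat\phi_m(\omega)$ is a multiple of $\psi(\omega/2^m\pi)$ on its support. Hence

$$
K_m(\tau x)=\frac{c}{2\pi\tau\psi(0)^2}\,k(x),\qquad
k(x)=\int_{-1}^1\psi(t)^2\cos(cxt)\,dt. \tag{7}
$$

Integration by parts gives $k(x)=2\sin(cx)/(cx)+O(x^{-2})$ as $x\to\infty$, so $R_m$ exists.

### 1.2. *A Second Solution*

For $\operatorname{Im}z>0$ let

$$
\eta(z)=\frac{c\mu}{2i}\int_1^\infty\psi(y)e^{iczy}dy
=\frac12\int_{-1}^1\psi(s)\frac{e^{ic(z-s)}}{z-s}\,ds. \tag{8}
$$

The two integrals agree by (3). Apart from normalization, this is the radial spheroidal function of the third kind (see Bremer, 2021, Sec. 3.2). It solves (4), because the operator in (4) has the same effect on $e^{iczy}$ in either variable and integration by parts leaves no boundary terms.

On the imaginary axis $\eta$ is purely imaginary. For fixed $c$ and $y=\operatorname{Im}z\ge1$, both $\eta$ and $\eta'$ are $O(e^{-cy}/y)$, while $\psi=O(e^{cy})$.

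We split the last exponential in (8) into its cosine and sine parts and use (3). This yields

$$
\eta(z)=\psi(z)\Big\{\frac12\log\frac{1+z}{1-z}-\frac{i\pi}2(1-\lambda)\Big\}+r(z), \tag{9}
$$

where

$$
r(z)=\frac12\int_{-1}^1\frac{\psi(s)\cos c(z-s)-\psi(z)}{z-s}\,ds
$$

is entire and odd. Thus $\eta$ continues across $(-1,1)$ and has only logarithmic singularities at $\pm1$. The Wronskian is constant by (4), and letting $z\to1$ in (9) shows that

$$
(1-z^2)(\psi\eta'-\psi'\eta)=1. \tag{10}
$$

Put $G=\psi\eta$. Since $\eta(0)/\psi(0)=-i\pi(1-\lambda)/2$, integration of (10) gives, for $-1<t<1$,

$$
G(t)=g(t)-\frac{i\pi}{2}(1-\lambda)\psi(t)^2,\qquad
g(t)=\psi(t)^2\int_0^t\frac{ds}{(1-s^2)\psi(s)^2}. \tag{11}
$$

The function $g$ is odd, and it is positive and integrable on $(0,1)$.

We may also integrate (10) along the imaginary axis, where $\eta/\psi\to0$. The result is

$$
\frac\pi2(1-\lambda)=\int_0^\infty\frac{dy}{(1+y^2)\psi(iy)^2}.
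$$

The function $w(u)=\psi(iu/\sqrt c)/\psi(0)$ satisfies

$$
\big((1+u^2/c)w'\big)'=(\chi/c+u^2)w,\qquad w(0)=1,\quad w'(0)=0,
$$

and therefore tends to $e^{u^2/2}$ as $c\to\infty$. By (6), $w(u)\ge1+\chi u^2/(2c)$. Dominated convergence shows that $\frac\pi2(1-\lambda)\psi(0)^2\sqrt c\to\sqrt\pi/2$. We have proved the following.

**Lemma 1.** *As $c\to\infty$, $\psi(0)^{-2}\sim\sqrt{\pi c}\,(1-\lambda)$.*

## 2. The Kernel on the Doubled Concentration Interval

The results of this section are exact. Two applications of (3) show that $k(x)=\int_{-1}^1\psi(y)\psi(x-y)\,dy$. Splitting this integral at $y=x-1$, we get

$$
k=A+B,\qquad A(x)=\int_{x-1}^1\psi(y)\psi(x-y)\,dy,\qquad
B(x)=\int_1^{1+x}\psi(y)\psi(y-x)\,dy. \tag{12}
$$

For $0\le x\le2$, the term $A$ involves only positive values of $\psi$, and $A(2)=0$. The term $B$ involves the oscillating tail. We can control it because its derivative is a characteristic function.

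**Lemma 2.** *The function $p(t)=4ct\,g(t)/(\pi\lambda)$ is a probability density on $(0,1)$, and for real $x$,*

$$
B(x)=\frac4{\pi\lambda}\int_0^1g(t)\sin(cxt)\,dt=\int_0^1\frac{\sin(cxt)}{ct}\,p(t)\,dt. \tag{13}
$$

*In particular, $|B'(x)|<1$ for $x\ne0$.*

To see this, let $D(x)=\int_1^\infty\psi(y)\psi(y-x)\,dy$. A translation of the variable shows that $B(x)=D(x)-D(-x)$. Insert a factor $e^{-c\varepsilon y}$ in $D$, represent $\psi(y-x)$ by the first formula in (3), and use (8). By (9) we may let $\varepsilon\downarrow0$, which gives

$$
D(x)=\frac{i}{\pi\lambda}\int_{-1}^1G(t)e^{-icxt}dt.
$$

Only the odd part $g$ of $G$ contributes to $D(x)-D(-x)$, and (13) follows. Hence $B'(x)=\int_0^1p(t)\cos(cxt)\,dt$. But (12) gives $B'(0)=\psi(1)^2=1$, so the positive function $p$ has integral one. ∎

**Proposition 1.** *For every $m$ and $\tau$, $K_m$ is strictly decreasing on $[0,2\tau]$. Hence $m$ is positive for $\tau$ if and only if $K_m(2\tau)\ge0$.*

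By Lemma 2 it is enough to show that $-A'(x)\ge1$ for $0<x\le2$. Differentiation gives

$$
-A'(x)=\psi(x-1)-\int_{x-1}^1\psi(x-s)\psi'(s)\,ds,
$$

and $\psi(x-1)\ge1$. The integrand is non-positive for $|x-1|\le s\le1$. If $x<1$, there remains the integral over $[x-1,1-x]$, which equals

$$
\int_0^{1-x}\psi'(s)\{\psi(x-s)-\psi(x+s)\}\,ds.
$$

This too is non-positive, since $|x-s|\le x+s\le1$. ∎

To find the sign at the endpoint, we shall move the integral in (13) to a vertical ray.

**Lemma 3.** *For all $c>0$ and $y>0$, $\operatorname{Re}G(1+iy)>0$.*

The proof uses the Green's transform of (4), a standard device for differential equations in the complex plane (Hille, 1976). The functions $w_1(y)=\psi(1+iy)$ and $w_2(y)=\eta(1+iy)$ satisfy

$$
(Pw')'=i\{\chi-c^2(1+iy)^2\}w,\qquad P=2y+iy^2.
$$

For either of them, therefore,

$$
\frac d{dy}\operatorname{Re}(Pw'\bar w)=2y\big(|w'|^2+c^2|w|^2\big)>0.
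$$

Now $Pw_1'\bar w_1$ vanishes at $0$, while $Pw_2'\bar w_2$ vanishes at infinity. Thus for $y>0$ neither function is zero, and

$$
\operatorname{Re}(Pw_1'/w_1)>0>\operatorname{Re}(Pw_2'/w_2).
$$

Equation (10) reads $P(w_1'w_2-w_1w_2')=1$. Hence $1/G=Pw_1'/w_1-Pw_2'/w_2$ has positive real part, and so does $G$. ∎

**Proposition 2.** *Let $n=2^{m+1}\tau$ be the length of the concentration interval in units of the translation step $2^{-m}$.*

1. *If $n\le1$, or if $n$ is an odd integer, then $K_m(2\tau)>0$.*
2. *If $n$ is an even integer, then $K_m(2\tau)<0$.*
3. *For all $m$ and $\tau$, $R_m>\max\{8\tau/5,\ 2\tau-2^{1-m}\}$.*

Note that $2c=n\pi$. If $n\le1$, then $k(2)=B(2)>0$ by (13).

For $x>0$ we apply Cauchy's theorem to $G(z)e^{icxz}$ in the half-strip $0<\operatorname{Re}z<1$, $\operatorname{Im}z>0$. This is permitted because $G$ decays at infinity and has only a logarithmic singularity at $1$. We obtain

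$$
\int_0^1G(t)e^{icxt}dt=i\int_0^\infty G(iy)e^{-cxy}dy-ie^{icx}\int_0^\infty G(1+iy)e^{-cxy}dy.
$$

The first term on the right is real. By (11)–(13), the imaginary part of the left side is $\frac\pi4\{\lambda(k-A)-(1-\lambda)k\}$. Consequently,

$$
(2\lambda-1)k(x)=\lambda A(x)-\frac4\pi\operatorname{Re}\Big\{e^{icx}\int_0^\infty G(1+iy)e^{-cxy}dy\Big\}. \tag{14}
$$

If $n$ is an integer, take $x=2$. By (5) and Lemma 3, $k(2)$ has the sign of $(-1)^{n+1}$. This proves the first two statements.

The bound $R_m>2\tau-2^{1-m}=\tau(2-2\pi/c)$ is trivial for $c\le\pi$. For $c>\pi$, take an odd multiple $x$ of $\pi/c$ in $(2-2\pi/c,2]$. Then (14) gives $k(x)>0$, and Proposition 1 applies. Finally, $A(x)\ge2-x$ on $[0,2]$, and $B(x)>-x/4$ for $x>0$ because $\sin s/s>-1/4$. Hence $k(8/5)>0$. ∎

## 3. The Kernel at Fine Scales

We now let $c\to\infty$. Along with the kernel we consider its response to a unit step,

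$$
H_m(x)=\frac12+\int_0^xK_m(t)\,dt.
$$

**Proposition 3.** *For $h\ge1$ let*

$$
\rho=(1-h^{-2})^{1/4},\qquad \beta=2c\sqrt{h^2-1}+\arcsin(1/h)+\pi/4.
$$

*Then as $c\to\infty$, uniformly in $h\ge1$,*

$$
K_m(2\tau h)=\frac{1-\lambda}{2\pi\tau}\left\{\frac{\sin(2ch-\pi/4)+\rho\sin\beta}{\sqrt h}+o(1)\right\}, \tag{15}
$$

$$
1-H_m(2\tau h)=\frac{1-\lambda}{2\pi c}\left\{\frac{\sin(2ch+\pi/4)+\rho^3\cos\beta}{\sqrt h}+o(1)\right\}. \tag{16}
$$

*The case $h=1$ of* (15) *is* (2).

We first express both quantities through the tail of $\psi$. Put

$$
F_j(h)=\int_1^\infty t^{-j}\psi(t)^2e^{2icht}dt,\qquad j=0,1.
$$

Since $\psi^2$ is integrable and $2c$-bandlimited, for $h\ge1$ we have

$$
\int_{\mathbb R}\psi(t)^2\cos(2cht)\,dt=0,\qquad
\int_{\mathbb R}\psi(t)^2\frac{\sin(2cht)}t\,dt=\pi\psi(0)^2.
$$

Together with (7), these give

$$
k(2h)=-2\operatorname{Re}F_0(h),\qquad 1-H_m(2\tau h)=\frac{\operatorname{Im}F_1(h)}{\pi\psi(0)^2}. \tag{17}
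$$

For the tail we use Dunster (2017, Eqs. (3.5) and (3.7)), with order and degree zero. Let $\kappa=\chi/c^2$ and $\xi=\int_1^t\{(s^2-\kappa)/(s^2-1)\}^{1/2}ds$. His result implies that, uniformly for $t>1$,

$$
\psi(t)=\frac{\xi^{1/2}}{\{(t^2-1)(t^2-\kappa)\}^{1/4}}
\Big\{J_0(c\xi)+O\big(c^{-1}(c\xi)^{-1/2}\big)\Big\}.
$$

Recall that $J_0(s)=\{2/(\pi s)\}^{1/2}\{\cos(s-\pi/4)+O(1/(1+s))\}$ for $s>0$. Set $t=\cosh u$ and

$$
\gamma(u)=\int_0^u\operatorname{sech}v\,dv=\arcsin(\tanh u).
$$

Since $\kappa=c^{-1}+O(c^{-2})$, we have $\xi\ge u/2$ for large $c$, and $2c\xi=2c\sinh u-\gamma(u)+O(c^{-1})$ uniformly in $u$. Therefore

$$
\psi(t)^2dt=\frac{1}{\pi c}\Big\{1+\sin\big(2c\sinh u-\gamma(u)\big)+O\Big(\frac1c+\frac1{1+cu}\Big)\Big\}\frac{du}{\cosh u}.
$$

On integrating we find, uniformly in $h$,

$$
\pi cF_j(h)=E_0+\frac{E_+-E_-}{2i}+O(c^{-1}\log c), \tag{18}
$$

where

$$
E_0=\int_0^\infty\frac{e^{2ich\cosh u}}{\cosh^{j+1}u}\,du,\qquad
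E_\pm=\int_0^\infty\frac{e^{\mp i\gamma(u)}e^{2ic\Phi_\pm(u)}}{\cosh^{j+1}u}\,du,\qquad
\Phi_\pm=h\cosh u\pm\sinh u.
$$

We need van der Corput's estimates (Stein, 1993, Ch. VIII). Write $\|b\|=\sup|b|+\int|b'|$. On any interval, $\int be^{ic\Phi}$ is $O(\|b\|/(cd))$ if $\Phi'$ is monotone and $|\Phi'|\ge d$. It is $O(\|b\|/\sqrt{cd})$ if $|\Phi''|\ge d$. Our amplitudes and their derivatives are $O(e^{-u})$.

Since $\Phi_+'\ge1$ is increasing, $E_+=O(c^{-1})$. Stationary phase at $u=0$, with the first estimate used for $u\ge1$, gives

$$
E_0=\tfrac12\sqrt{\pi/(ch)}\;e^{i(2ch+\pi/4)}+o(c^{-1/2}).
$$

This is uniform because the large parameter $ch$ is at least $c$. We claim that, again uniformly,

$$
E_-=\sqrt{\pi/(ch)}\;\rho^{2j+1}e^{i\beta}+o(c^{-1/2}). \tag{19}
$$

We have $\Phi_-''=\Phi_-\ge\max\{e^{-u},\sqrt{h^2-1}\}$. The second estimate, applied on unit intervals, shows that $[U,\infty)$ contributes $O(c^{-1/2}e^{-U/2})$ to $E_-$, uniformly in $h$ and $U$. It suffices to prove (19) along sequences for which $h$ has a limit in $[1,\infty]$.

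- If $h\to\infty$, then $E_-$ and the main term are both $O((ch)^{-1/2})=o(c^{-1/2})$.
- If $h\to1$, then $\rho\to0$ and $\Phi_-'\to-e^{-u}$ uniformly on $[0,U]$. For fixed $U$ this interval contributes $O(c^{-1})$. We then let $U\to\infty$.
- Otherwise, the only stationary point $v$, given by $\tanh v=1/h$, converges to an interior point of $[0,U]$ when $U$ is large. At this point $\Phi_-=\Phi_-''=h\rho^2$, $\operatorname{sech}v=\rho^2$ and $\gamma(v)=\arcsin(1/h)$. Stationary phase on $[0,U]$ gives the main term of (19), and we again let $U\to\infty$.

Substitution in (18) yields

$$
F_j(h)=\frac{e^{i(2ch+\pi/4)}+i\rho^{2j+1}e^{i\beta}}{2\sqrt{\pi h}\,c^{3/2}}+o(c^{-3/2}). \tag{20}
$$

Formulae (15) and (16) now follow from (7), (17) and Lemma 1. ∎

The first zero approaches $2\tau$ at very different rates from the two sides.

**Proposition 4.** *Fix $\tau$. For all sufficiently large $m$,*

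$$
2\tau-\frac{\tau\log^2c}{16c^2}<R_m\le2\tau+(1+o(1))2^{-m}. \tag{21}
$$

*If $m\to\infty$ with $\alpha_m$ in a compact subset of $(1/8,5/8)$, then*

$$
R_m=2\tau+\big(\tfrac54-2\alpha_m+o(1)\big)2^{-m}. \tag{22}
$$

*If $m\to\infty$ with $\alpha_m$ bounded away from $[1/8,5/8]$, then*

$$
R_m=2\tau-(1+o(1))\frac{\tau\log^2c}{16c^2}. \tag{23}
$$

Taking $h=1+\pi s/(2c)$ in (15), we find that, uniformly for $0\le s\le2$,

$$
K_m(2\tau+2^{-m}s)=\frac{1-\lambda}{2\pi\tau}\big\{\sin(2\pi\alpha_m-\pi/4+\pi s)+o(1)\big\}.
$$

For $0<\varepsilon<1$, the sine takes a value at most $-\sin(\pi\varepsilon/2)$ on $0\le s\le1+\varepsilon$. This gives the upper bound in (21). Under the hypothesis of (22), the sine starts at a value bounded below by a positive constant and first vanishes at $s=5/4-2\alpha_m$. Proposition 1 then excludes a zero of $K_m$ in $[0,2\tau]$, and (22) follows.

To the left of $2\tau$ we use (12). Since $|B'|\le1$ and $B(2)=k(2)$, formulae (17) and (20) give

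$$
k(2-\delta)=A(2-\delta)+\frac{\sin(2\pi\alpha_m-\pi/4)+o(1)}{\sqrt\pi\,c^{3/2}}+O(\delta). \tag{24}
$$

We take $\delta=\theta^2\log^2c/(16c^2)$ with fixed $0<\theta\le1$, so that $\delta=o(c^{-3/2})$. By (4),

$$
\psi(1-s)=1+\int_0^s\frac1{u(2-u)}\int_0^u\{c^2(1-v)^2-\chi\}\psi(1-v)\,dv\,du.
$$

For $s\le\delta$ the kernel of this equation lies between $a_-/(2u)$ and $a_+/(2u)$, where

$$
a_-=c^2(1-\delta)^2-\chi,\qquad a_+=c^2/(1-\delta/2).
$$

Both numbers are $c^2(1+O(c^{-1}))$. Iteration places $\psi(1-s)$ between the two series $\sum_l(a_\pm s/2)^l/(l!)^2$. Hence

$$
A(2-\delta)=\int_0^\delta\psi(1-s)\psi(1-\delta+s)\,ds
$$

lies between the two numbers

$$
\sum_{l=0}^\infty\frac{a_\pm^{\,l}\,\delta^{l+1}}{l!\,(l+1)!}=\sqrt{\delta/a_\pm}\;I_1\big(2\sqrt{a_\pm\delta}\big).
$$

Since $I_1(v)\sim e^v/\sqrt{2\pi v}$, we conclude that

$$
c^{3/2}A(2-\delta)\sim\tfrac14\sqrt{(\theta\log c)/\pi}\;c^{(\theta-1)/2}.
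$$

For $\theta=1$ this tends to infinity. Thus (24) is eventually positive, and Proposition 1 gives the lower bound in (21). For each $\theta<1$ it tends to zero. Under the hypothesis of (23), the expression (24) is then eventually negative, which proves (23). ∎

## 4. Positivity in Density Estimation

We can now answer the question of Sec. 1.

**Proposition 5.** *Fix $\tau>0$.*

1. *All sufficiently large scales $m$ are positive for $\tau$ if and only if the binary expansion of $\tau$ ends in $001001001\ldots$, that is, $2^j\tau-1/7$ is an integer for some $j\ge0$.*
2. *Only finitely many scales $m\ge0$ are positive for $\tau$ if and only if $\tau$ is a dyadic rational.*
3. *For almost every $\tau$, the positive scales have natural density $1/2$ among $m\ge0$.*

By Proposition 1 and (2), for each $\varepsilon>0$ a sufficiently large scale is positive if $\alpha_m\in[1/8+\varepsilon,\,5/8-\varepsilon]$. It is not positive if $\alpha_m\notin(1/8-\varepsilon,\,5/8+\varepsilon)$. By Borel's theorem on normal numbers, $\alpha_m$ is equidistributed for almost every $\tau$. This gives the third statement.

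If $\tau$ is a dyadic rational, then $\alpha_m=0$ for all large $m$. Otherwise the block $01$ occurs infinitely often in its expansion, and so $\alpha_m\in[1/4,1/2]$ infinitely often. This gives the second statement.

If the expansion ends in $001001\ldots$, then $\alpha_m$ eventually cycles through $1/7$, $2/7$ and $4/7$, all of which lie in $(1/8,5/8)$. The converse concerns orbits of the doubling map that stay in a semicircle, which were classified by Bullett and Sentenac (1994). We need a slightly longer arc, and argue directly.

Suppose that all large scales are positive. Then $\tau$ is not a dyadic rational, and eventually

$$
\tfrac18-2^{-8}<\alpha_m<\tfrac58+2^{-8}.
$$

From some place on, this excludes the following blocks of digits in turn.

- The block $11$ would give some $\alpha_m\ge3/4$.
- The block $0000$ would give some $\alpha_m\le1/16$.
- The block $101$ would be followed by a $1$ within four places, giving some $\alpha_m\ge5/8+2^{-7}$.
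- The block $000$ would be followed by $10$, giving some $\alpha_m\le3/32$.

Thus consecutive ones are eventually separated by exactly two zeros. ∎

On the whole line the estimate can be negative at every scale. Its smallest value, over all samples and all real $x$, is $\min K_m$. The Gibbs overshoot at a unit step is $\sup H_m-1$.

**Proposition 6.** *Let $M_q=\max_{0\le\rho\le1}(1-\rho^4)^{1/4}(1+\rho^q)$, so that $M_1\approx1.592$ and $M_3\approx1.342$. For fixed $\tau$, as $m\to\infty$,*

$$
\min_{x\in\mathbb R}K_m(x)\sim-M_1\frac{1-\lambda}{2\pi\tau},\qquad
\sup_{x\in\mathbb R}H_m(x)-1\sim M_3\frac{1-\lambda}{2\pi c}.
$$

Consider first $x\ge2\tau$. Since $h^{-1/2}=(1-\rho^4)^{1/4}$, the braces in (15) and (16) are bounded in modulus by $M_1+o(1)$ and $M_3+o(1)$, respectively. We must show that the two phases can be aligned.

Fix $h_0>1$ such that $\omega=h_0/\sqrt{h_0^2-1}$ is irrational. Choose $h_c\in[h_0,h_0+\pi/c)$ so that $2ch_c$ has a prescribed value modulo $2\pi$. At the points $h_c+l\pi/c$, $0\le l\le L$, this value is unchanged, while

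$$
\beta=\beta(h_c)+2\pi l\omega+o(1).
$$

For a sufficiently large fixed $L$, these angles come within any given distance of every point of the circle. Since the admissible $h_0$ are dense in $(1,\infty)$, both bounds are asymptotically attained, with either sign.

By evenness and Proposition 1, the minimum of $K_m$ is attained in $[2\tau,\infty)$. This proves the first formula. For $0\le x\le2\tau$, Proposition 1, (2) and (21) give

$$
H_m(x)-H_m(2\tau)\le\max\{2\tau-R_m,0\}\,|K_m(2\tau)|=o\big((1-\lambda)/c\big).
$$

Finally, $H_m$ is concave on $[0,2\tau]$, equals $1/2$ at $0$, and tends uniformly to $1$ on $[2\tau,\infty)$. For large $m$ it is therefore positive on $[0,\infty)$, and $H_m(-x)=1-H_m(x)<1$ for $x\ge0$. ∎

## 5. Examples

**Example 1.** The data analyses of Walter and Shen (2005) use $\tau=1$ and $\tau=2$. By Proposition 2, no scale $m\ge0$ is positive for either value.

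For $\tau=1$ and $m=0$, the same proposition gives $1.6<R_0<2$. The value $3.09$ reported in that paper, obtained from a truncated series, therefore cannot be the first zero of the kernel (1). Their Table 2 provides a numerical check. Using its entries for the terms with $n\le8$, we find

$$
|\hat\phi_0(0)|^2K_0(2)=\phi_0(1)^2+2\sum_{n\ge0}\phi_0(n)\phi_0(n+2)\approx-0.0054.
$$

**Example 2.** For rational $\tau$ the sequence $\alpha_m$ is eventually periodic. Table 1 shows what (2) gives in four cases.

**Table 1.** Positive scales for large $m$

| $\tau$ | Cycle of $\alpha_m$ | $\sin(2\pi\alpha_m-\pi/4)$ | Positive scales |
|---|---|---|---|
| $1$ | $0$ | $-0.707$ | none |
| $8/7$ | $1/7,\ 2/7,\ 4/7$ | $0.112,\ 0.847,\ 0.330$ | all |
| $4/3$ | $1/3,\ 2/3$ | $0.966,\ -0.259$ | even $m$ |
| $10/7$ | $3/7,\ 6/7,\ 5/7$ | $0.944,\ -0.994,\ -0.532$ | multiples of $3$ |

**Example 3.** A small change in the construction guarantees positivity. At scale $m$, replace $\tau$ by the smallest odd multiple $\tau_m$ of $2^{-m-1}$ with $\tau_m\ge\tau$. Then $\tau_m-\tau<2^{-m}$. The multiresolution spaces are unchanged, since they are the Paley–Wiener spaces for every concentration parameter. By Propositions 1 and 2, the resulting estimate is strictly positive on $[-\tau,\tau]$ for every $m$ and every sample from that interval.

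## 6. Conclusions

The Slepian semi-wavelet kernel is positive on an interval that tends to $[-2\tau,2\tau]$ as the scale is refined. Whether it covers that interval at all fine scales depends on the binary digits of $\tau$. It does so exactly when those digits are eventually a shift of the digits of $1/7$.

When positivity fails, it fails narrowly. By (21), for large $m$ the estimate is positive on $[-\tau,\tau]$ unless some observation lies within $\tau\log^2c/(16c^2)$ of an endpoint. On the whole line, the largest negative excursion and the Gibbs overshoot are of exact orders $1-\lambda$ and $(1-\lambda)/c$ for fixed $\tau$. This makes precise the observation of Walter and Shen that both are negligible in practice.

Propositions 1 and 2 hold at every scale. The results of Secs. 3 and 4 are asymptotic, and we have not computed the scale from which they apply.
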